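\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\def\bR{{\mathbb R}}
\def\bE{{\mathbb E}}
\def\bP{{\mathbb P}}
\def\cF{{\mathscr F}}
\def\cX{{\mathscr X}}
\def\Ind#1{\mathbf 1_{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal liquidation in target zone models:\\
a proof without stochastic calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the liquidation problem of an investor who trades only when a
reflected diffusion sits at its barrier. For costs of power type with exponent
$p\ge2$ and bounded nonnegative risk coefficients, Neuman and Schied expressed
the unique optimal strategy and the minimal cost through the log-Laplace
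functional of a catalytic superprocess. We give a short proof of their theorem,
starting from the integral equation that defines the superprocess. The strong
Markov property and Fubini's theorem show that all strategies of finite cost
are equally expensive when they are charged at the marginal costs of the
candidate strategy. By convexity, this one linear identity yields the value,
optimality, and uniqueness. The proof needs no stochastic integral, no
continuity of the log-Laplace functional, no reduction to monotone strategies,
and no Gronwall inequality.
\end{abstract}

\section{Introduction}

In a \emph{target zone}, a monetary authority prevents an exchange rate from
crossing a prescribed level. Since the work of Krugman~\cite{Krugman}, such a
rate has commonly been described by a diffusion with a reflecting barrier. An
investor for whom the barrier is the best attainable price may decide to trade
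there and nowhere else. The natural trading clock is then the local time of the
price at the barrier.

Neuman and Schied~\cite{NS} combined this clock with temporary price impact of
Almgren--Chriss type~\cite{AC} and with penalties on the running and the final
inventory. For power costs with exponent $p\ge2$ and bounded nonnegative
penalty coefficients, they solved the resulting control problem in terms of a
\emph{catalytic superprocess}~\cite{DF,Dynkin95}. The connection between
liquidation and superprocesses had been found, for the ordinary clock, by
Schied~\cite{Schied}. Later papers on liquidation in target zones, such
as~\cite{BMO,EQW}, let the investor trade in ordinary time and so treat a
different problem.

The proof in~\cite{NS} follows the verification method of~\cite{Schied}. It
reduces the problem to monotone strategies, determines the limit of the
log-Laplace functional $u$ along the price path at the horizon, applies It\^o's
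formula to a candidate value process, and obtains uniqueness from a generalized
Gronwall inequality. Its longest step is the joint continuity of $u$, which is
used to justify It\^o's formula. That step is carried out for reflected
arithmetic and geometric Brownian motion. It relies on an explicit description
of their laws, a change of measure, a further Gronwall argument, and
exponential moments of the maximal Brownian local time.

Here we prove the theorem, for a general reflected diffusion, without any of
these steps. Their place is taken by one identity that is linear in the
strategy: if trades and inventory are charged at the marginal costs of the
candidate $\xi^*$, then every strategy of finite cost has the same expected
charge. Inserting $\xi^*$ itself gives the value, and inserting a competitor
gives optimality and uniqueness. Only processes of finite variation are
differentiated, so $u$ need only be measurable. By linearity, only a first
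moment of the competitor is required, so it need not be made monotone or
bounded.

The tools have precedents for the ordinary clock. The closest is the maximum
principle of Ankirchner, Jeanblanc, and
Kruse~\cite[Propositions~1.7 and~3.1]{AJK}, who use the tangent inequality for
$|x|^p$ with the same marginal costs. They first reduce to monotone strategies,
then integrate against the martingale part of a backward stochastic
differential equation, and compute the value by a separate application of
It\^o's product rule. For quadratic costs, first-order conditions are derived
by Fubini's theorem in~\cite{BSV,BMO}, and~\cite{BMO} also uses them to compute
the value. Driver and Tehranchi~\cite[Theorem~2.3 and Remark~2.5]{DT} replace
stochastic integration by Fubini's theorem in a verification argument for mild
solutions of reaction--diffusion equations, with bounded controls. Our
contribution is to combine these ideas into a single computation that works for
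the local time clock and for all strategies of finite cost.

The theorem and the identity are stated in Section~\ref{sec-res} and proved in
Section~\ref{sec-proofs}.

\section{Statement of Results}\label{sec-res}

The model is that of~\cite{NS}. Let $(\Omega,\cF,(\cF_t),(P_z),(S_t))$ be a
diffusion on an interval $I\subset\bR$ that is reflected at $c\in I$, and let
$L$ be its local time at $c$. Thus $S$ and $L$ are continuous and adapted, and
$L$ is nondecreasing with $L_0=0$. We fix a horizon $T>0$ and recall two
standard properties.
\begin{itemize}
\item[(M)] For each stopping time $\tau$, on $\{\tau<\infty\}$, the conditional
law of $(S_{\tau+s},L_{\tau+s}-L_\tau)_{s\ge0}$ given $\cF_\tau$ is the law of
$(S,L)$ under $P_{S_\tau}$.
\item[(L)] $E_z[L_T]<\infty$ for all $z\in I$.
\end{itemize}
The first is the strong Markov property. The second is also used
in~\cite{NS}, and it holds automatically.\footnote{Let
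$\sigma_n:=\inf\{t\mid L_t\ge n\}$ for $n\ge1$, and
$\theta:=E_c[e^{-\sigma_1}]<1$. Since $S_{\sigma_n}=c$ on
$\{\sigma_n<\infty\}$, property (M) gives
$P_z[L_T\ge n]\le e^TE_z[e^{-\sigma_n}]\le e^T\theta^{n-1}$.}

A strategy is a progressively measurable process $\xi$ with
$\int_0^t|\xi_s|\,dL_s<\infty$ $P_z$-a.s.\ for all $t$ and $z$. We write $\cX$
for the set of strategies. Given an initial position $x_0\in\bR$, the inventory
of $\xi$ is $X^\xi_t:=x_0+\int_0^t\xi_s\,dL_s$, and its cost is
\begin{equation}\label{cost}
J(\xi):=E_z\bigg[\int_0^T|\xi_t|^p\,dL_t+\int_0^T\phi(S_t)|X^\xi_t|^p\,dt
+\varrho(S_T)|X^\xi_T|^p\bigg]\in[0,\infty].
\end{equation}
Throughout, $p>1$, $\beta:=1/(p-1)$, and $\phi,\varrho:I\to[0,\infty)$ are
bounded and measurable. In~\cite{NS} it is assumed in addition that $p\ge2$ and
that $\varrho$ is continuous. We put
\[
A(dt):=\phi(S_t)\,dt+\varrho(S_T)\,\delta_T(dt),\qquad
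K:=T\sup\phi+\sup\varrho .
\]
Then $A([0,T])\le K$, and the two inventory terms in~\eqref{cost} add up to
$\int_{[0,T]}|X^\xi_t|^p\,A(dt)$.

\subsection{Solution of the control problem}

The solution is expressed through the log-Laplace equation
\begin{equation}\label{loglaplace}
u(t,z)=E_z\bigg[\varrho(S_t)+\int_0^t\phi(S_s)\,ds
-\frac1\beta\int_0^tu(t-s,S_s)^{1+\beta}\,dL_s\bigg],
\end{equation}
where $(t,z)\in[0,T]\times I$. For $p\ge2$, that is, for $\beta\le1$, the
catalytic superprocess is the measure-valued Markov process $(Y_t,\bP_\mu)$
specified by the following property: for all bounded measurable
$\phi,\varrho\ge0$,
\[
\bE_\mu\Big[\exp\Big(-\int_0^t\langle\phi,Y_s\rangle\,ds
-\langle\varrho,Y_t\rangle\Big)\Big]=e^{-\langle u(t,\cdot),\mu\rangle},
\]
where $u$ is the nonnegative measurable solution of~\eqref{loglaplace} and
$\langle f,\mu\rangle:=\int f\,d\mu$. Its construction is due to
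Dynkin~\cite[Section~3.4]{Dynkin94},~\cite{Dynkin95}. So, by the definition
of~$Y$, the function
\begin{equation}\label{udef}
u(t,z)=-\log\bE_{\delta_z}\Big[\exp\Big(-\int_0^t\langle\phi,Y_s\rangle\,ds
-\langle\varrho,Y_t\rangle\Big)\Big]
\end{equation}
solves~\eqref{loglaplace}. We use nothing else about $Y$. With this choice of
$u$, the following result contains the main theorem of Neuman and
Schied~\cite[Theorem~2.2]{NS}.

\begin{theorem}\label{main}
Let $u$ be a nonnegative measurable solution of~\eqref{loglaplace}, for
instance the function~\eqref{udef} when $p\ge2$. Fix $z\in I$ and $x_0\in\bR$,
and define
\begin{equation}\label{candidate}
X^*_t:=x_0\exp\Big(-\int_0^tu(T-s,S_s)^\beta\,dL_s\Big),\qquad
\xi^*_t:=-u(T-t,S_t)^\beta X^*_t
\end{equation}
for $t\le T$, and $\xi^*_t:=0$ for $t>T$. Then $\xi^*$ belongs to $\cX$, has
inventory $X^*$ on $[0,T]$, and satisfies
\[
J(\xi^*)=\min_{\xi\in\cX}J(\xi)=|x_0|^pu(T,z).
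\]
Every minimizer of $J$ in $\cX$ agrees with $\xi^*$ $dL_t\otimes P_z$-a.e.\ on
$[0,T]\times\Omega$.
\end{theorem}

\subsection{Marginal costs and a linear identity}

Let $g(x):=\operatorname{sign}(x)|x|^{p-1}$ be the price impact function. Up to
the factor $p$, the marginal cost of trading along $\xi^*$ is $g(\xi^*_t)$, and
the marginal cost of holding inventory is $g(X^*_t)$. At these prices, whatever
a strategy saves on trading it pays, on average, for its inventory.

\begin{proposition}\label{linear}
In the setting of Theorem~\ref{main}, every $\xi\in\cX$ with $J(\xi)<\infty$
satisfies
\begin{equation}\label{identity}
E_z\bigg[\int_0^Tg(\xi^*_t)\,\xi_t\,dL_t
+\int_{[0,T]}g(X^*_t)\,X^\xi_t\,A(dt)\bigg]=|x_0|^pu(T,z),
\end{equation}
where the integrals and the expectation converge absolutely.
\end{proposition}

For $\xi=0$ this is a Feynman--Kac formula for $u$;
compare~\cite[Theorem~4.1.1]{Dynkin94}.

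\begin{remark}
The proofs of Theorem~\ref{main} and Proposition~\ref{linear} do not use that
$dL$ is carried by $\{t\mid S_t=c\}$. They apply to any continuous, adapted,
nondecreasing $L$ with $L_0=0$ that satisfies (M) and (L). An example is the
sum of the local times at the two barriers of a two-sided target zone.
\end{remark}

Our last statement is a complement and is not used in the proof of
Theorem~\ref{main}. It shows that no superprocess theory is needed to
solve~\eqref{loglaplace} either, and that the theorem settles the control
problem also for $1<p<2$.

\begin{proposition}\label{existence}
Let $L$ be the local time at $c$, let $p>1$, and let $\phi,\varrho\ge0$ be
bounded and measurable. Then~\eqref{loglaplace} has exactly one nonnegative
measurable solution.
\end{proposition}

\section{Proofs}\label{sec-proofs}

We begin with a form of the tower property for the clock $L$. It is a classical
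fact about optional projections~\cite[Chapter~VI]{DM}, and we include the usual
proof by time change.

\begin{lemma}\label{tower}
Let $(D_t)_{t\le T}$ be a measurable process, bounded above by a constant
$C\ge0$, such that $E_z[D_\tau\mid\cF_\tau]=0$ for all stopping times
$\tau\le T$. If $\eta$ is progressively measurable and
$E_z[\int_0^T|\eta_t|\,dL_t]<\infty$, then $\int_0^TD_t\eta_t\,dL_t$ is
integrable and has mean zero.
\end{lemma}

\begin{proof}
Consider the stopping times $\tau_\ell:=\inf\{t\mid L_t\ge\ell\}\wedge T$,
$\ell>0$. For $t<T$ we have $\tau_\ell\le t$ if and only if $\ell\le L_t$. Hence
\[
\int_0^Tf(t)\,dL_t=\int_0^\infty f(\tau_\ell)\Ind{\{\tau_\ell<T\}}\,d\ell
\]
for every measurable $f$ that is nonnegative or $dL$-integrable. The variable
$\eta_{\tau_\ell}\Ind{\{\tau_\ell<T\}}$ is $\cF_{\tau_\ell}$-measurable, and
$|D|\le2C-D$ gives $E_z[\,|D_{\tau_\ell}|\mid\cF_{\tau_\ell}]\le2C$. Taking
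$f=|D\eta|$ and conditioning on $\cF_{\tau_\ell}$ under the $d\ell$-integral,
we obtain
\[
E_z\Big[\int_0^T|D_t\eta_t|\,dL_t\Big]
\le2C\,E_z\Big[\int_0^T|\eta_t|\,dL_t\Big]<\infty .
\]
Fubini's theorem therefore allows the same conditioning for $f=D\eta$, and the
result is zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{linear}]
For $t\le T$ let
\[
U_t:=u(T-t,S_t),\qquad
R_t:=A([t,T])-\frac1\beta\int_t^TU_s^{1+\beta}\,dL_s .
\]
The process $U$ is progressively measurable, $0\le U\le K$
by~\eqref{loglaplace}, and $R\le K$. For a stopping time $\tau\le T$, the
variable $R_\tau$ is integrable by (L). Property (M) and
equation~\eqref{loglaplace} at the $\cF_\tau$-measurable point
$(T-\tau,S_\tau)$ give
\begin{equation}\label{markov}
E_z[R_\tau\mid\cF_\tau]=U_\tau .
\end{equation}

Since $\beta(p-1)=1$, the process
\[
W_t:=g(X^*_t)=g(x_0)\exp\Big(-\frac1\beta\int_0^tU_s^\beta\,dL_s\Big)
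\]
satisfies $g(\xi^*)=-UW$. Let $V:=WX^\xi$. Then $V_0=|x_0|^p$, and the product
rule for continuous functions of finite variation gives
\[
dV_t=\eta_t\,dL_t,\qquad\text{where }\eta:=W\xi-\tfrac1\beta U^\beta V .
\]
We insert $V_t=V_0+\int_0^t\eta_s\,dL_s$ and change the order of integration,
path by path, to get
\begin{equation}\label{fubini}
\int_{[0,T]}V_t\,A(dt)-\frac1\beta\int_0^TV_tU_t^{1+\beta}\,dL_t
=V_0R_0+\int_0^TR_t\eta_t\,dL_t .
\end{equation}
Now subtract $\int_0^TU_t\eta_t\,dL_t$ from both sides. As
$U\eta=-g(\xi^*)\xi-\frac1\beta VU^{1+\beta}$, this yields
\begin{equation}\label{pathwise}
\int_0^Tg(\xi^*_t)\xi_t\,dL_t+\int_{[0,T]}g(X^*_t)X^\xi_t\,A(dt)
=|x_0|^pR_0+\int_0^T(R_t-U_t)\eta_t\,dL_t .
\end{equation}

It remains to take expectations. The variable
$H:=|x_0|+\int_0^T|\xi_t|\,dL_t$ dominates $|X^\xi|$ on $[0,T]$. It is
integrable by (L), because $|\xi|\le1+|\xi|^p$ and $J(\xi)<\infty$. Since
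$g(\xi^*)$, $g(X^*)$, and $A([0,T])$ are bounded, the left-hand side
of~\eqref{identity} converges absolutely. Moreover, $W$ moves monotonically
from $g(x_0)$ toward zero, so that
\[
\int_0^T|\eta_t|\,dL_t\le\int_0^T|W_t\xi_t|\,dL_t+H\int_0^T|dW_t|
\le2|x_0|^{p-1}H .
\]
By~\eqref{markov} and Lemma~\ref{tower} with $D=R-U$, the last term
in~\eqref{pathwise} has mean zero. Finally, $E_z[R_0]=u(T,z)$
by~\eqref{loglaplace}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The process $\xi^*$ is bounded and progressively measurable, and
$dX^*_t=\xi^*_t\,dL_t$. Hence $\xi^*\in\cX$, its inventory is $X^*$, and
$J(\xi^*)<\infty$ by (L). Taking $\xi=\xi^*$ in~\eqref{identity} gives
$J(\xi^*)=|x_0|^pu(T,z)$.

The strictly convex function $|\cdot|^p$ lies above its tangent at $x$, which
means that
\[
\Delta(y,x):=|y|^p-p\,g(x)\,y+(p-1)|x|^p\ge0,
\quad\text{with equality only for }y=x .
\]
For any $\xi\in\cX$ with $J(\xi)<\infty$, identity~\eqref{identity} shows that
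\begin{align*}
E_z\bigg[\int_0^T\Delta(\xi_t,\xi^*_t)\,dL_t
&+\int_{[0,T]}\Delta(X^\xi_t,X^*_t)\,A(dt)\bigg]\\
&=J(\xi)-pJ(\xi^*)+(p-1)J(\xi^*)=J(\xi)-J(\xi^*).
\end{align*}
Thus $J(\xi)\ge J(\xi^*)$, and equality forces $\xi=\xi^*$
$dL_t\otimes P_z$-a.e.\ on $[0,T]\times\Omega$.
\end{proof}

The theorem of Neuman and Schied is now proved. We turn to the complement.

\begin{proof}[Proof of Proposition~\ref{existence}]
Any nonnegative solution has $u(0,\cdot)=\varrho$. For $t>0$,
Theorem~\ref{main} identifies $u(t,z)$ with the minimal cost for the horizon
$t$ and $x_0=1$. This proves uniqueness.

For existence we use Picard iteration. The function
$\psi(y):=\frac1\beta(y^+\wedge K)^{1+\beta}$ is bounded and has a finite
Lipschitz constant $\kappa$. For bounded measurable $v$ on $[0,T]\times I$ let
\[
\Gamma v(t,z):=E_z\bigg[\varrho(S_t)+\int_0^t\phi(S_s)\,ds
-\int_0^t\psi\big(v(t-s,S_s)\big)\,dL_s\bigg].
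\]
Since $L$ vanishes until $S$ hits $c$, properties (M) and (L) give, for all $z$
and $\lambda\ge0$,
\[
E_z\Big[\int_0^Te^{-\lambda s}\,dL_s\Big]\le
m(\lambda):=E_c\Big[\int_0^Te^{-\lambda s}\,dL_s\Big]<\infty .
\]
Hence $\Gamma v$ is bounded, and $\Gamma$ is Lipschitz with constant
$\kappa m(\lambda)$ for the complete norm $\sup_{t,z}e^{-\lambda t}|v(t,z)|$.
By dominated convergence, $m(\lambda)\to0$ as $\lambda\to\infty$. So $\Gamma$
has a fixed point $v$, and clearly $v\le K$.

It suffices to show that $v\ge0$, for then $v$ solves~\eqref{loglaplace}. We
treat $v(T,z)$; the argument for a shorter horizon is identical. This time let
\begin{gather*}
U_t:=v(T-t,S_t),\qquad R_t:=A([t,T])-\int_t^T\psi(U_s)\,dL_s,\\
V_t:=\exp\Big(-\frac1\beta\int_0^t(U_s^+)^\beta\,dL_s\Big).
\end{gather*}
Then $R-U$ is bounded above, and~\eqref{markov} holds because $v=\Gamma v$.
Moreover, $dV_t=\eta_t\,dL_t$, where $\eta:=-\frac1\beta(U^+)^\beta V$ is
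bounded and satisfies $U\eta=-\psi(U)V$. Changing the order of integration as
in~\eqref{fubini} gives
\[
\int_{[0,T]}V_t\,A(dt)=R_0+\int_0^T(R_t-U_t)\eta_t\,dL_t .
\]
By Lemma~\ref{tower}, $v(T,z)=E_z[R_0]=E_z[\int_{[0,T]}V_t\,A(dt)]\ge0$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AC} R.~Almgren and N.~Chriss. Optimal execution of portfolio
transactions. \emph{J. Risk}, 3:5--39, 2000.

\bibitem{AJK} S.~Ankirchner, M.~Jeanblanc, and T.~Kruse. BSDEs with singular
terminal condition and a control problem with constraints. \emph{SIAM J.
Control Optim.}, 52(2):893--913, 2014. Numbering as in arXiv:1305.6541.

\bibitem{BSV} P.~Bank, H.~M. Soner, and M.~Vo\ss. Hedging with temporary price
impact. \emph{Math. Financ. Econ.}, 11(2):215--239, 2017.

\bibitem{BMO} C.~Belak, J.~Muhle-Karbe, and K.~Ou. Optimal trading with general
signals and liquidation in target zone models. arXiv:1808.00515, 2018.

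\bibitem{DF} D.~A. Dawson and K.~Fleischmann. A super-Brownian motion with a
single point catalyst. \emph{Stochastic Process. Appl.}, 49(1):3--40, 1994.

\bibitem{DM} C.~Dellacherie and P.-A. Meyer. \emph{Probabilities and
Potential~B}. North-Holland, Amsterdam, 1982.

\bibitem{DT} D.~P. Driver and M.~R. Tehranchi. Optimisation-based
representations for branching processes. \emph{Electron. J. Probab.}, 25:1--15,
2020. Numbering as in the preprint version, \emph{An optimisation-based
representation for reaction-diffusion equations}, arXiv:1803.09688.

\bibitem{Dynkin94} E.~B. Dynkin. \emph{An Introduction to Branching
Measure-Valued Processes}. CRM Monograph Series~6. Amer. Math. Soc.,
Providence, RI, 1994.

\bibitem{Dynkin95} E.~B. Dynkin. Branching with a single point catalyst. In
\emph{Stochastic Analysis (Ithaca, NY, 1993)}, Proc. Sympos. Pure Math.~57,
pages 423--425. Amer. Math. Soc., Providence, RI, 1995.

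\bibitem{EQW} R.~Elliott, J.~Qiu, and W.~Wei. Optimal liquidation in target
zone models and Neumann problem of backward SPDEs with singular terminal
condition. arXiv:1911.01634, 2019.

\bibitem{Krugman} P.~R. Krugman. Target zones and exchange rate dynamics.
\emph{Quart. J. Econ.}, 106(3):669--682, 1991.

\bibitem{NS} E.~Neuman and A.~Schied. Optimal portfolio liquidation in target
zone models and catalytic superprocesses. \emph{Finance Stoch.},
20(2):495--509, 2016. All references are to the version of June 25, 2015,
arXiv:1504.06031.

\bibitem{Schied} A.~Schied. A control problem with fuel constraint and
Dawson--Watanabe superprocesses. \emph{Ann. Appl. Probab.}, 23(6):2472--2499,
2013.

\end{thebibliography}
\end{document}
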